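\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{defi}{Definition}[section]
\newtheorem{lem}[defi]{Lemma}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{cor}[defi]{Corollary}
\newtheorem{assumption}[defi]{Assumption}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\W}{\mathcal{W}}
\begin{document}
\title{The minimax $l_q$ rate and the Dantzig Selector for Cox's Model with Predictable Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cox's model with $n$ possibly dependent subjects, $p$ bounded predictable covariates and an $S$-sparse parameter is considered. The relative risks are bounded. The Hessian of the negative log partial likelihood has restricted eigenvalue bounded below, and is entrywise within $\epsilon$ of a given deterministic matrix whose inverse has bounded absolute row sums. Put $r_n=\sqrt{(\log p)/n}$ and $\bar\epsilon=\min(\epsilon,S^{-1/2})$. For $S\ge2$, $p\ge\max(n,S^\xi)$ with $\xi>1$, $S\log p\log n\le n$ and $\epsilon\ge r_n$, we prove that the rates
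\[
S^{1/q}r_n\max(1,S\bar\epsilon)^{(1-2/q)_+}\qquad\text{and}\qquad n^{-1/2}+S\bar\epsilon\, r_n
\]
are attainable in $l_q$, $1\le q\le\infty$, and for one coefficient, respectively. The first is attained by the Dantzig selector, with a bound on the linear predictor added unless $Sr_n$ is small. Both rates are minimax when the deterministic matrix is the identity, and for a general class of matrices when $p\ge n^3$. The lower bounds hold even if the baseline hazard and the rule generating the covariates are known. In these settings, root-$n$ estimation is possible if and only if $S\epsilon\sqrt{\log p}$ is bounded. Thus convergence of the Hessian, which suffices in fixed dimension, does not suffice even for $S=2$.
\end{abstract}

\section{Introduction}
In the counting process theory of Andersen and Gill (1982) for the model of Cox (1972), covariates and censoring may depend on the whole observed past. Two facts replace the independence of the subjects: the score is a martingale, and the normalized Hessian $J_n$ approaches a deterministic matrix. For a fixed number of bounded covariates and a nonsingular limit, these facts give root-$n$ asymptotic normality, however slow the approach may be. This paper determines what they give when there are $p\ge n$ covariates and at most $S$ non-zero coefficients.

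The Dantzig selector of Cand\`es and Tao (2007) minimizes the $l_1$-norm among the parameters at which the score is small in $l_\infty$. Antoniadis {\it et al}.\ (2010) brought it to Cox's model. Huang {\it et al}.\ (2013) proved $l_q$ bounds for the LASSO with predictable covariates, in terms of factors of the random matrix $J_n$. Fujimori and Nishiyama (2017) placed these factors on a deterministic matrix $I_n$, and obtained the $l_q$ consistency of the Dantzig selector for independent subjects and fixed $S$. Their argument rests on the two facts above, and their bounds contain the gap $\|J_n-I_n\|_\infty$. This raises three questions. Does the gap belong to the problem, or only to the proof? What is the true $l_q$ rate? Does root-$n$ estimation of a coefficient survive? Asymptotic normality has been obtained when the non-zero coefficients are bounded away from zero (Fujimori (2017)), and for independent subjects (Yu {\it et al}.\ (2021)).

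We answer these questions in the counting process model, under the growth conditions of Assumption 2.1 and the boundedness and matrix conditions of Definition 3.2. Let $\epsilon$ bound the gap, and put
\begin{equation}\label{rates}
\begin{gathered}
r_n:=\sqrt{\frac{\log p}{n}},\qquad \bar\epsilon:=\min(\epsilon,S^{-1/2}),\\
\rho_q:=S^{1/q}r_n\max(1,S\bar\epsilon)^{(1-2/q)_+},\qquad \rho_*:=n^{-1/2}+S\bar\epsilon\,r_n .
\end{gathered}
\end{equation}
For $I_n=\Id$, and for a general class of $I_n$ when $p\ge n^3$, Theorem \ref{minimax} shows that $\rho_q$ is the minimax rate in $l_q$ and $\rho_*$ is the minimax rate for one coefficient. A Dantzig selector attains $\rho_q$ for all $q$ at once, without using $S$, $\epsilon$ or $I_n$. So the gap is irrelevant for $q\le2$, while for $q>2$ there are three regimes:
\[
\rho_q=\begin{cases}
S^{1/q}r_n,&\epsilon\le S^{-1},\\
S^{1-1/q}\epsilon^{1-2/q}r_n,&S^{-1}\le\epsilon\le S^{-1/2},\\
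S^{1/2}r_n,&\epsilon\ge S^{-1/2}.
\end{cases}
\]
In the last regime one prescribed coefficient is as hard to estimate as the whole vector in $l_2$. Root-$n$ estimation fails much earlier, as soon as $S\epsilon\sqrt{\log p}\to\infty$.

The terms in $\epsilon$ of our lower bounds come from feedback between subjects, and we do not claim them for the submodel of independent subjects. Little feedback is needed, however. When $Sr_n\to0$, Theorem \ref{one} gives the lower bound $\sqrt S r_n$ with $p-1$ i.i.d.\ baseline covariates and a single time-dependent covariate, which is a running risk score bounded by $\sqrt S$.

The closest lower bounds we know are for linear models. Khamaru {\it et al}.\ (2021) and Lattimore (2023) showed that adaptive designs can inflate the standardized error in one direction by the square root of the dimension; see also Lin {\it et al}.\ (2023). These results concern dense parameters, and do not require the design matrix to stabilize. Deshpande {\it et al}.\ (2019) gave positive results for certain adaptive sparse designs. Chen {\it et al}.\ (2026) showed that sparse $l_\infty$ recovery becomes harder when an adversary chooses the noise after seeing the design. Here the failures follow Cox's model exactly, and the design rule is known and does not depend on the parameter.

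Our upper bounds combine the sup-norm argument of Lounici (2008), the inequalities of Huang {\it et al}.\ (2013), and a one-step correction as in Zhang and Zhang (2014). The main contribution is the lower bound. We let the support of the nuisance parameter be a word of a code. Until the word can be decoded, the design conceals it at almost no cost to the Hessian. Afterwards, the design uses it to cancel the coefficients of interest, through correlations of size $\bar\epsilon$. We use random coding (Shannon (1957)) and the approximation of output distributions (Han and Verd\'u (1993)). The abrupt onset of decodability is akin to the all-or-nothing phenomenon of Reeves {\it et al}.\ (2019).

Section 2 describes the model and the estimators, and Section 3 the matrix conditions. The theorems and their proofs are in Section 4.

We write $\|\cdot\|_q$ for the $l_q$-norm of a vector. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry and $\|\cdot\|_{op}$ is the spectral norm. For an index set $A$, $1_A$ is its indicator vector and $\Id_A:=\mathrm{diag}(1_A)$. The total variation distance is denoted by $\TV$.

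\section{Model set up and estimation procedure}
\subsection{Model set up}
Let $N_1,\ldots,N_n$ be counting processes on $[0,\tau]$, each with at most one jump and with no common jumps. With respect to some filtration, $N_i$ has intensity
\[
Y_i(t)\alpha_0(t)\exp\{Z_i(t)^T\beta_0\},
\]
where $Y_i(t)\in\{0,1\}$ and $Z_i(t)\in\mathbb R^p$ are predictable and $\alpha_0$ is a baseline hazard. We observe the paths of $(N_i,Y_i,Z_i)$. A model $P$ consists of $\beta_0$, $\alpha_0$ and the mechanism generating the $Y_i$ and $Z_i$. The value of $\tau$ is immaterial, since time can be rescaled.

Give subject $i$ a probability weight proportional to $Y_i(t)\exp\{Z_i(t)^T\beta\}$. Let $\bar Z(\beta,t)$ and $\Gamma(\beta,t)$ be the resulting mean and covariance matrix of the $Z_i(t)$. With $\bar N:=\sum_iN_i$, the normalized log partial likelihood has gradient and negative Hessian
\[
U_n(\beta):=\frac1n\sum_{i=1}^n\int_0^\tau\{Z_i(t)-\bar Z(\beta,t)\}dN_i(t),\qquad
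J_n(\beta):=\frac1n\int_0^\tau\Gamma(\beta,t)d\bar N(t).
\]
Let $\|\beta\|_Z$ be the maximum of $|Z_i(t)^T\beta|$ over the failure times $t$ and the subjects $i$ at risk at $t$.

We fix constants $\xi>1$, $K\ge4$ and $\eta\in(0,1/8]$. The numbers $p$, $S$ and $\epsilon$ may depend on $n$, and the following is assumed throughout.

\begin{assumption}
$(i)$ $S\ge2$ and $p\ge\max(n,S^\xi)$. $(ii)$ $S\log p\log n\le n$. $(iii)$ $\epsilon\ge r_n$.
\end{assumption}

The level $r_n$ in $(iii)$ is the usual size of the largest fluctuation among $p^2$ averages of $n$ independent bounded variables. Below, $c$ and $C$ are positive constants depending only on the quantities declared to be fixed. The phrase ``for large $n$'' and the $o(1)$ terms in Sections 4.1 and 4.2 are uniform over $(p,S,\epsilon)$.

\subsection{Estimation procedure}
Put $\gamma:=4Kr_n$. We define $\hat\beta_n$ as any minimizer of $\|\beta\|_1$ over
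\begin{equation}\label{DS}
\mathcal B_n:=\{\beta\in\mathbb R^p:\|U_n(\beta)\|_\infty\le\gamma,\ \|\beta\|_Z\le K\},
\end{equation}
and as $0$ if this set is empty. Without the second constraint, this is the estimator of Antoniadis {\it et al}.\ (2010) and Fujimori and Nishiyama (2017). We shall see that the constraint can be dropped when $Sr_n$ is small. For a single coefficient, given the matrix $I_n$ of the next section, we use
\[
\tilde\beta_n:=\hat\beta_n+1_{\{\epsilon\le S^{-1/2}\}}I_n^{-1}U_n(\hat\beta_n).
\]

\section{Matrix conditions}
\begin{defi}
For an index set $T$, let $C_T:=\{h:\|h_{T^c}\|_1\le\|h_T\|_1\}$. The restricted eigenvalue of a nonnegative definite matrix $G$ is
\[
RE(S;G):=\min_{|T|\le S}\ \inf_{0\ne h\in C_T}\frac{(h^TGh)^{1/2}}{\|h\|_2}.
\]
\end{defi}
Every $h$ in these cones satisfies
\begin{equation}\label{cone}
\|h\|_1^2\le4S\|h\|_2^2 .
\end{equation}

\begin{defi}
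Let $I_n$ be a deterministic positive definite $p\times p$ matrix such that the rows of $I_n^{-1}$ have $l_1$-norm at most $K$. The class $\mathcal P(I_n,\epsilon)$ consists of all models in which $\beta_0$ has at most $S$ non-zero components, $\|Z_i(t)\|_\infty\le K$ for all $i$ and $t$, and with probability at least $1-\eta$,
\begin{equation}\label{good}
\|\beta_0\|_Z\le K,\qquad RE(S;J_n(\beta_0))\ge1/K,\qquad\|J_n(\beta_0)-I_n\|_\infty\le\epsilon .
\end{equation}
\end{defi}

The eigenvalues of $I_n$ are at least $1/K$. By (\ref{cone}), the second condition in (\ref{good}) therefore follows from the third when $S\epsilon\le1/(8K)$. It matters only for larger gaps.

The earlier $l_q$ bounds use the weak cone invertibility factor of Ye and Zhang (2010),
\[
F_q(T;G):=\inf_{0\ne h\in C_T}\frac{S^{1/q}h^TGh}{\|h_T\|_1\|h\|_q},\qquad |T|=S,
\]
and have order $S^{1/q}r_n/F_q$. Take $h$ supported on $T$, with one entry $1$ and the others $S^{-1/2}$. This gives $F_q(T;\Id)\le2S^{1/q-1/2}$. So even at the identity, this factor gives nothing below the order $\sqrt Sr_n$ for $q>2$.

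\begin{defi}
The minimax error $R_q(I_n,\epsilon)$ is the infimum of the $t>0$ for which some estimator $\check\beta$ satisfies $P(\|\check\beta-\beta_0\|_q>t)\le1/4$ for all $P\in\mathcal P(I_n,\epsilon)$. We define $R_*(I_n,\epsilon)$ in the same way for the loss $|\check\beta_1-\beta_{01}|$.
\end{defi}

\section{Main results}
\subsection{Upper bounds}
Two lemmas are needed. The first follows from Lemma 3.3(i) of Huang {\it et al}.\ (2013), because $n\omega^TU_n(\beta_0)$ is a counting process martingale with at most $n$ jumps and integrands bounded by $2K\|\omega\|_1$.

\begin{lem}\label{score}
If $\|Z_i(t)\|_\infty\le K$, then for every deterministic $\omega\in\mathbb R^p$ and $x>0$,
\[
P(|\omega^TU_n(\beta_0)|>2K\|\omega\|_1x)\le2e^{-nx^2/2}.
\]
In particular, $P(\|U_n(\beta_0)\|_\infty>\gamma)\le2/p$.
\end{lem}

The second is a version of the inequalities of Hjort and Pollard (1993) and Huang {\it et al}.\ (2013).

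\begin{lem}\label{taylor}
If $\|Z_i(t)\|_\infty\le K$, then for all $\beta,h\in\mathbb R^p$,
\begin{gather*}
e^{-2\|h\|_Z}J_n(\beta)\preceq J_n(\beta+h)\preceq e^{2\|h\|_Z}J_n(\beta),\\
h^T\{U_n(\beta)-U_n(\beta+h)\}\ge e^{-2\|h\|_Z}h^TJ_n(\beta)h,\\
\|U_n(\beta+h)-U_n(\beta)+J_n(\beta)h\|_\infty\le Ke^{2\|h\|_Z}h^TJ_n(\beta)h .
\end{gather*}
\end{lem}
\begin{proof}
Passing from $\beta$ to $\beta+h$ changes each weight at a failure time by a factor of at most $e^{2\|h\|_Z}$. A variance is the minimum over centres of a weighted mean square, so the first line follows. The derivative of $u\mapsto U_n(\beta+uh)$ is $-J_n(\beta+uh)h$, which gives the second line. The $j$-th component of the second derivative is, up to sign, the integral against $d\bar N/n$ of the weighted mean of $(Z_i^j-\bar Z^j)\{h^T(Z_i-\bar Z)\}^2$. It is thus bounded by $2Kh^TJ_n(\beta+uh)h$, and Taylor's formula gives the third line.
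\end{proof}

\begin{thm}\label{upper}
Under Assumption 2.1, the following hold for every $P\in\mathcal P(I_n,\epsilon)$.
\begin{description}
\item[$(i)$] With probability at least $1-\eta-2/p$, we have $\|\hat\beta_n-\beta_0\|_q\le C\rho_q$ for all $q\in[1,\infty]$. If $8K^2e^{2K}S\gamma<1$, this remains true without the second constraint in $(\ref{DS})$.
\item[$(ii)$] For large $n$, we have $P(|\tilde\beta_{n1}-\beta_{01}|>C\rho_*)\le1/4$.
\item[$(iii)$] Along any sequence of models for which $S\epsilon\sqrt{\log p}\to0$ and the probability of $(\ref{good})$ tends to one,
\[
\sqrt n\,(\tilde\beta_{n1}-\beta_{01})/\{(I_n^{-1})_{11}\}^{1/2}\to^dN(0,1).
\]
\end{description}
\end{thm}
\begin{proof}
Work on the event where (\ref{good}) holds and $\|U_n(\beta_0)\|_\infty\le\gamma$. Put $h:=\hat\beta_n-\beta_0$ and $J:=J_n(\beta_0)$. Since $\beta_0$ is feasible, $\|\beta_0+h\|_1\le\|\beta_0\|_1$. Hence $h\in C_{T_0}$, where $T_0$ is the support of $\beta_0$.

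We have $\|h\|_Z\le2K$ by the second constraint. Suppose that this constraint is dropped and that $\|h\|_1>1$. For $g:=h/\|h\|_1$, Lemma \ref{taylor}, (\ref{cone}) and concavity give
\[
\frac{e^{-2K}}{4SK^2}\le g^T\{U_n(\beta_0)-U_n(\beta_0+g)\}\le g^T\{U_n(\beta_0)-U_n(\beta_0+h)\}\le2\gamma .
\]
This is impossible when $8K^2e^{2K}S\gamma<1$. In that case, therefore, $\|h\|_Z\le K\|h\|_1\le K$.

In both cases Lemma \ref{taylor} yields $K^{-2}\|h\|_2^2\le h^TJh\le2e^{4K}\gamma\|h\|_1$. By (\ref{cone}),
\[
\|h\|_2\le C\sqrt Sr_n,\qquad\|h\|_1\le CSr_n,\qquad h^TJh\le CSr_n^2 .
\]
The last line of Lemma \ref{taylor} and $\epsilon\ge r_n$ now imply
\begin{equation}\label{expand}
\|I_nh+U_n(\hat\beta_n)-U_n(\beta_0)\|_\infty\le\epsilon\|h\|_1+CSr_n^2\le CS\epsilon r_n .
\end{equation}
Multiplying by $I_n^{-1}$, we get $\|h\|_\infty\le C(1+S\epsilon)r_n$. Since also $\|h\|_\infty\le\|h\|_2$, we may replace $\epsilon$ by $\bar\epsilon$ in this bound. Interpolation between $l_1$, $l_2$ and $l_\infty$ proves (i).

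If $\epsilon>S^{-1/2}$, then (ii) follows from (i). Otherwise, let $\omega$ be the first column of $I_n^{-1}$. By (\ref{expand}),
\[
|\tilde\beta_{n1}-\beta_{01}-\omega^TU_n(\beta_0)|\le CS\epsilon r_n ,
\]
and (ii) follows from Lemma \ref{score}.

In (iii) the right-hand side is $o(n^{-1/2})$. Given a failure time and the strict past, the failing subject is drawn according to the weights at $\beta_0$. So the successive jumps of $\sqrt n\,\omega^TU_n(\beta_0)$ are martingale differences of size $O(n^{-1/2})$. Their conditional variances add up to $\omega^TJ\omega=(I_n^{-1})_{11}+o_p(1)$. As $(I_n^{-1})_{11}\ge1/(I_n)_{11}\ge1/(K^2+\epsilon)$, the martingale central limit theorem applies.
\end{proof}

\subsection{Lower bounds}
Take $\alpha_0\equiv1$ and $\tau=3$, with no censoring before $\tau$, and put $m:=\lfloor n/4\rfloor$. It is convenient to write $Z=2x$ and $\beta_0=\theta/2$.

A {\it stepwise design} has at most $2m$ steps. Step $k$ begins just after the $(k-1)$-th failure and ends at the $k$-th. At its beginning, the $n_k:=n-k+1$ survivors receive independent vectors $x_{ik}$ from a law $\nu_k$, and they keep these vectors during the step. The law $\nu_k$ is a known function of the past, and $\|x_{ik}\|_\infty$ is bounded by a constant. After the last step all covariates are zero.

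Let $P_\theta$ be the law of the whole evolution, including any auxiliary variables used to draw the $x_{ik}$. The data are a function of this evolution, so we may reveal all of it when proving lower bounds. If $t_k$ is the duration of step $k$ and $x_k$ is the vector of the subject who fails, then
\begin{equation}\label{LR}
\frac{dP_\theta}{dP_0}=\prod_ke^{\theta^Tx_k}\exp\Big\{-t_k\sum_i(e^{\theta^Tx_{ik}}-1)\Big\}.
\end{equation}
Let $\Sigma_k(\theta)$ be the covariance matrix of the probability law proportional to $e^{\theta^Tx}\nu_k(dx)$, and put $\bar\Sigma(\theta):=m^{-1}\sum_k\Sigma_k(\theta)$. The next lemma identifies the Hessian up to an error $r_n^2$, which is $o(\min(\epsilon,1/S))$ by Assumption 2.1.

\begin{lem}\label{hessian}
Suppose that, at every step and for every past,
\begin{equation}\label{moment}
\int e^{\lambda\theta^Tx}\nu_k(dx)\le\exp\Big(\frac{\lambda^2}{16\log n}\Big)\qquad\text{for all }|\lambda|\ge1 .
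\end{equation}
Then, with $P_\theta$-probability $1-O(1/n)$, we have $\|\beta_0\|_Z\le1$ and
\[
\|J_n(\beta_0)-\bar\Sigma(\theta)\|_\infty\le Cr_n^2 .
\]
\end{lem}
\begin{proof}
Taking $\lambda=\pm8\log n$ gives $\nu_k(|\theta^Tx|>1)\le2n^{-4}$. So all $|\theta^Tx_{ik}|$ are at most $1$ with probability $1-O(n^{-2})$. The variables $t_k\sum_ie^{\theta^Tx_{ik}}$ are independent standard exponentials, and on this event $\sum_ie^{\theta^Tx_{ik}}\ge n/(2e)$. Since $e<3$, Chebyshev's inequality shows that all steps end before $\tau$ with probability $1-O(1/n)$.

Fix an entry $(j,l)$. Let $\tilde e(x)$ be $e^{\theta^Tx}$ clipped to $[1/e,e]$, and put
\[
y(x):=\tilde e(x)(1,x^j,x^l,x^jx^l),\qquad F(y):=y_4/y_1-y_2y_3/y_1^2 .
\]
Let $\bar y_k$ be the average of the $y(x_{ik})$ over the survivors, and let $\mu_k:=\int y\,d\nu_k$. On the above events, the entry of $J_n(\beta_0)$ is $(4/n)\sum_kF(\bar y_k)$. By the Cauchy--Schwarz inequality and (\ref{moment}), clipping changes $\mu_k$ by $O(n^{-2})$. Hence $F(\mu_k)$ is the entry of $\Sigma_k(\theta)$ up to $O(n^{-2})$.

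The first two derivatives of $F$ are bounded on the convex hull of the range of $y$, so
\[
F(\bar y_k)-F(\mu_k)=\nabla F(\mu_k)^T(\bar y_k-\mu_k)+O(\|\bar y_k-\mu_k\|_2^2).
\]
By Hoeffding's inequality, all remainders are $O(r_n^2)$ with probability $1-O(p^{-3})$. The sum of the linear terms, multiplied by $4/n$ and ordered by step and subject, is a martingale with at most $n^2$ increments of size $O(n^{-2})$. By Azuma's inequality it is $O(\sqrt{\log p}/n)$ with probability $1-O(p^{-3})$. A union bound over $(j,l)$ and $4m/n=1+O(1/n)$ finish the proof.
\end{proof}

We next construct the code. Put
\[
s:=\lfloor S/2\rfloor,\qquad L:=\lfloor p/s\rfloor-1,\qquad c_0:=\Big(\frac{1-1/\xi}{12}\Big)^2,\qquad a:=\sqrt{\frac{c_0\log p}{m}} .
\]
For large $n$, we have $L\ge p^{1-1/\xi}$ and $2sa^2\le1/(16\log n)$. Let $A$ be the set of the last $sL$ coordinates, divided into $s$ blocks of size $L$. It is disjoint from $\{1,\ldots,s\}$. Let $\W$ be the set of vectors in $\{0,1\}^p$ that vanish outside $A$ and have exactly one $1$ in each block. Let $Q$ be the uniform law on the sign vectors $z\in\{-1,1\}^A$, extended by zero outside $A$. For $v\in\W$, define the product measure $Q_v$ by
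\[
\frac{dQ_v}{dQ}(z)=f_v(z):=\frac{e^{av^Tz}}{(\cosh a)^s}.
\]
A {\it code} is a list $v_1,\ldots,v_M$ of elements of $\W$. Given a code, draw $V$ uniformly from the list, and then draw $z_1,\ldots,z_m$ independently from $Q_V$. Put $w_k:=E[V\mid z_1,\ldots,z_k]$. The following lemma says that $V$ can be recovered at time $m$, although none of its non-zero coordinates is visible much earlier.

\begin{lem}\label{code}
Let $(\log p)^{-1/2}\le\delta\le1/4$. For large $n$, there are a code and a $\W$-valued function $\hat v=\hat v(z_1,\ldots,z_m)$ such that
\[
P(\hat v\ne V)\le\frac{C}{\delta^2\log p},\qquad\frac1m\sum_{k=1}^mE\|w_k\|_\infty\le C\delta .
\]
\end{lem}
\begin{proof}
Put $H:=ms(a\tanh a-\log\cosh a)$. For large $n$, $H\ge msa^2/4=c_0s(\log p)/4$, and so $\delta H\ge cs\sqrt{\log p}$. Draw $M:=\lceil e^{(1-\delta)H}\rceil$ words independently and uniformly from $\W$. It suffices to prove both bounds on average over the code, because some code then satisfies both with doubled constants.

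Let $\ell_k(v):=\prod_{l\le k}f_v(z_l)$, let $\bar\ell_k$ be its average over $\W$, and put $g_k:=\ell_k/\bar\ell_k$. Let $\bar P$ be the law under which $V$ is uniform on $\W$, the $z_l$ are drawn from $Q_V$, and the code is independent of them. Under $\bar P$, the sample $(z_1,\ldots,z_k)$ has density $\bar\ell_k$, and $g_k$ is the posterior density of $V$ relative to the uniform law. Moreover, $\log\ell_k(V)$ has mean $Hk/m$ and variance at most $msa^2\le4H$.

{\it Decoding.} Let $\hat v$ maximize $\ell_m$ over the code, and put $u:=e^{(1-\delta/2)H}$. For a uniform word independent of the sample, $g_m$ has mean one. So the average error probability is at most
\[
\bar P(g_m(V)\le u)+(M-1)/u .
\]
The second term is at most $e^{-\delta H/2}$. Since $\int f_vf_{v'}dQ=(1+\tanh^2a)^{v^Tv'}$, we have $\bar E\bar\ell_m\le(1+p^{c_0}/L)^s\le e^s$. The first term is therefore at most
\[
\bar P\{\log\ell_m(V)\le(1-\delta/4)H\}+\bar P\{\log\bar\ell_m\ge\delta H/4\}\le\frac{64}{\delta^2H}+e^{s-\delta H/4}.
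\]
As $s\le\delta H/8$ for large $n$, the first bound follows.

{\it Concealment.} Put $\bar w_k:=\bar E[V\mid z_1,\ldots,z_k]$. Within a block, $\bar w_k^j$ is proportional to $\exp(a\sum_{l\le k}z_l^j)$. By Hoeffding's inequality, with probability at least $1-2/p$,
\[
\max_j\Big|a\sum_{l\le k}z_l^j\Big|\le(c_0+2\sqrt{c_0})\log p\le\tfrac14\log L .
\]
Thus $\bar E\|\bar w_k\|_\infty\le L^{-1/2}+2/p$.

For a given code, the law of the sample has density $M^{-1}\sum_\mu g_k(v_\mu)$ with respect to $\bar P$. This density is also the normalizing constant in Bayes' formula for $w_k$. Hence, on average over the code,
\[
E\|w_k\|_\infty=\bar E\Big\|\frac1M\sum_{\mu=1}^Mg_k(v_\mu)v_\mu\Big\|_\infty .
\]
Split the sum according to whether $g_k(v_\mu)\le u':=e^{(1-2\delta)H}$. Given the sample, the variables $X_{\mu j}:=g_k(v_\mu)v_\mu^j1_{\{g_k(v_\mu)\le u'\}}/u'$ lie in $[0,1]$ and are independent in $\mu$. Their means add up to at most $M\bar w_k^j/u'$. Using $e^x\le1+2x$ on $[0,1]$, we obtain, conditionally on the sample,
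\[
\bar E\max_j\sum_\mu X_{\mu j}\le\log\sum_j\bar Ee^{\sum_\mu X_{\mu j}}\le\log p+2M\|\bar w_k\|_\infty/u' .
\]
So the terms with $g_k(v_\mu)\le u'$ contribute at most $e^{-\delta H}\log p+2L^{-1/2}+4/p$, which is less than $\delta$ for large $n$. The other terms contribute at most
\begin{align*}
\bar P(g_k(V)>u')&\le\bar P(\bar\ell_k<e^{-\delta H})+\bar P\{\log\ell_k(V)>(1-3\delta)H\}\\
&\le e^{-\delta H}+\min\Big\{1,\frac4{H(1-3\delta-k/m)_+^2}\Big\}.
\end{align*}
The average of this over $k$ is at most $e^{-\delta H}+3\delta+2/m+4/\sqrt H\le C\delta$.
\end{proof}

Fix $\sigma\in(0,1]$. We call a matrix {\it $\sigma$-close} if it equals $\Id+\Xi+\Xi'$, where
\[
\|\Xi\|_\infty\le\sigma\epsilon,\qquad\|\Xi\|_{op}\le\sigma,\qquad\|\Xi'\|_\infty\le\sigma\min(\epsilon,1/S).
\]
Put
\[
b:=\sigma\bar\epsilon/2,\qquad d:=\min\{s,\lfloor1/(S\bar\epsilon^2)\rfloor\},\qquad\Delta:=a\,b\,s .
\]
Then $d\ge1$, $bd\le b\sqrt{ds}\le\sigma/2$ and $\Delta\ge cS\bar\epsilon\,r_n$. The next proposition is the core of the paper.

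\begin{prop}\label{core}
Suppose that $\Lambda:=\min(S\epsilon,1)\sqrt{\log p}\ge1$. For large $n$, there are a stepwise design with $\|x_{ik}\|_\infty\le2$ and a finite list $\Theta$ of $S$-sparse vectors, whose first $d$ components all equal $\Delta$, such that the following hold with $\kappa_n=C\Lambda^{-1/3}+o(1)$.
\begin{description}
\item[$(i)$] For $\theta=0$ and for every $\theta\in\Theta$, condition $(\ref{moment})$ holds, and $\bar\Sigma(\theta)$ is $\sigma$-close with $P_\theta$-probability at least $1-\kappa_n$.
\item[$(ii)$] $\TV\big(P_0,\,|\Theta|^{-1}\sum_{\theta\in\Theta}P_\theta\big)\le\kappa_n$.
\end{description}
\end{prop}
\begin{proof}
{\it Step 1: the design.} Take the code of Lemma \ref{code} with $\delta:=\Lambda^{1/3}/\sqrt{\log p}$. Write $E_{k-1}$ for the posterior expectation over $V$ given $z_1,\ldots,z_{k-1}$. For $k\le m$, define
\[
\hat f_k(z):=E_{k-1}f_V(z),\qquad\psi_k(z):=\frac1{as}\log E_{k-1}e^{aV^Tz}.
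\]
These are explicit functions of $z_1,\ldots,z_{k-1}$ and $z$, and $|\psi_k|\le1$ on sign vectors. At step $k\le m$, each survivor draws a sign vector $z$ from $\hat f_k\,dQ$ and receives
\[
x=z-\psi_k(z)1_A .
\]
We let $z_k$ be the sign vector of the subject who fails at step $k$. After step $m$ we compute $\hat v$. At steps $m+1,\ldots,2m$, each survivor draws a uniform sign vector $\zeta$ on $A^c$ and receives
\[
x=\zeta-b(\zeta^1+\cdots+\zeta^d)\hat v .
\]
For a word $v$ of the code, put $\theta_v:=av+\Delta1_{\{1,\ldots,d\}}$. Since $v^T1_A=s$,
\begin{equation}\label{risk}
\theta_v^Tx=\begin{cases}\log\{f_v(z)/\hat f_k(z)\},&k\le m,\\ ab(s-v^T\hat v)(\zeta^1+\cdots+\zeta^d),&k>m.\end{cases}
\end{equation}
The second line vanishes when $\hat v=v$.

For $|\lambda|\ge1$ the function $t\mapsto t^{-\lambda}$ is convex. So Jensen's inequality and Hoeffding's lemma give, for every $u\in\W$,
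\begin{equation}\label{mgf}
\int(f_v/\hat f_k)^\lambda dQ_u\le\max_{v'\in\W}\int e^{\lambda a(v-v')^Tz}dQ_u\le e^{|\lambda|sa^2+\lambda^2sa^2}\le e^{2\lambda^2sa^2}.
\end{equation}
Since $\hat f_k\,dQ$ is a mixture of the $Q_u$, this proves (\ref{moment}) for $k\le m$. For $k>m$, it follows from (\ref{risk}) and $a^2b^2s^2d\le sa^2$.

{\it Step 2: indistinguishability.} Define $\tilde P_v$ by
\[
\frac{d\tilde P_v}{dP_0}:=\prod_{k\le m}\frac{f_v(z_k)}{\hat f_k(z_k)} .
\]
By Bayes' formula, $\prod_{k\le m}\hat f_k(z_k)=M^{-1}\sum_\mu\prod_{k\le m}f_{v_\mu}(z_k)$. Therefore
\begin{equation}\label{mix}
\frac1M\sum_{\mu=1}^M\tilde P_{v_\mu}=P_0 .
\end{equation}
Under $\tilde P_v$, given the past, step $k\le m$ has the following independent ingredients. Its duration is exponential with mean $1/n_k$. The failing subject is uniform among the survivors. Its sign vector has law $Q_v$, and the other sign vectors have law $\hat f_k\,dQ$. In particular, $z_1,\ldots,z_m$ are independent with law $Q_v$, as in Lemma \ref{code}.

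By (\ref{LR}) and (\ref{risk}), the Kullback--Leibler divergence of $\tilde P_v$ from $P_{\theta_v}$ over the first $m$ steps is
\[
\tilde E_v\sum_{k\le m}t_k\sum_i(e^{\theta_v^Tx_{ik}}-1)=\sum_{k\le m}\frac1{n_k}\tilde E_v\Big(\int\frac{f_v}{\hat f_k}dQ_v-1\Big)\le e^{2sa^2}-1=o(1).
\]
Here only the failing subject contributes to the mean, and we used (\ref{mgf}). On $\{\hat v=v\}$, the later evolution is the same under both laws. Pinsker's inequality and Lemma \ref{code} thus give
\begin{equation}\label{tv}
\frac1M\sum_{\mu=1}^M\TV(\tilde P_{v_\mu},P_{\theta_{v_\mu}})\le o(1)+P(\hat v\ne V)\le o(1)+C\Lambda^{-2/3}.
\end{equation}

{\it Step 3: the covariance matrices.} Fix $k\le m$, and put
\[
w(z):=\frac{E_{k-1}[Ve^{aV^Tz}]}{E_{k-1}[e^{aV^Tz}]},\qquad z\in[-1,1]^A .
\]
Then $w(z_k)=w_k$, $\sum_jw^j(z)=s$ and $\partial\psi_k/\partial z^j=w^j(z)/s$. Moving $z^j$ within $[-1,1]$ changes $w^j(z)$ by a factor of at most $e^{2a}$. So, for large $n$, flipping $z^j$ changes $\psi_k(z)$ by at most $3w^j(z)/s$. Under a product measure $Q_u$, conditioning on the other coordinates and the Efron--Stein inequality give, respectively,
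\[
|\Cov(z^j,\psi_k)|\le\frac3{2s}\int\|w\|_\infty dQ_u,\qquad
\Var(\psi_k)\le\frac9{4s^2}\int\|w\|_2^2dQ_u\le\frac9{4s}\int\|w\|_\infty dQ_u .
\]
Hence $\|\Cov_{Q_u}(x)-\Id_A\|_\infty\le a^2+6s^{-1}\int\|w\|_\infty dQ_u$.

Jensen's inequality and Hoeffding's lemma also give $0\le\int\psi_kdQ_u\le2a$, so that $\|\int x\,dQ_u\|_\infty\le2a$. Mixing over $u$ therefore adds at most $4a^2$ to the bound on the covariance entries. Under the tilted law defining $\Sigma_k(\theta)$, the sign vector has law $Q_v$ if $\theta=\theta_v$, and law $\hat f_k\,dQ$ if $\theta=0$. Let $\Omega_k$ be the mean of $\|w(z)\|_\infty$ under this law. In both cases,
\[
\|\Sigma_k(\theta)-\Id_A\|_\infty\le5a^2+6\Omega_k/s,\qquad k\le m .
\]

For $k>m$ there is no tilt if $\theta=0$, or if $\theta=\theta_v$ and $\hat v=v$. In these cases $\Sigma_k(\theta)=\Id_{A^c}+\Xi$, where
\[
\Xi:=-b\big(1_{\{1,\ldots,d\}}\hat v^T+\hat v1_{\{1,\ldots,d\}}^T\big)+b^2d\,\hat v\hat v^T .
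\]
We have $\|\Xi\|_\infty\le b\le\sigma\epsilon$ and $\|\Xi\|_{op}\le b\sqrt{ds}+b^2ds\le\sigma$. Since $a^2=o(\min(\epsilon,1/S))$ and $s\ge S/3$, the matrix $\bar\Sigma(\theta)$ is then $\sigma$-close provided that
\begin{equation}\label{omega}
\frac1m\sum_{k\le m}\Omega_k\le\frac\sigma{36}\min(S\epsilon,1).
\end{equation}

{\it Step 4: choice of $\Theta$.} For $\theta=0$, the $P_0$-mean of $\Omega_k$ is $E\|w_k\|_\infty$. For $\theta=\theta_v$, the same is true of the $\tilde P_v$-mean averaged over the code. By Lemma \ref{code} and Markov's inequality, (\ref{omega}) fails in either case with probability at most $C\delta/\min(S\epsilon,1)=C\Lambda^{-2/3}$. This proves (i) for $\theta=0$.

By (\ref{tv}), the $P_{\theta_v}$-probability that $\bar\Sigma(\theta_v)$ is not $\sigma$-close has average at most $\kappa_n':=C\Lambda^{-2/3}+o(1)$ over the code. Let $\Theta$ consist of the $\theta_{v_\mu}$ for which this probability is at most $\sqrt{\kappa_n'}$, and leave the design unchanged. At most a fraction $\sqrt{\kappa_n'}$ of the list is discarded. Thus (i) holds, and (ii) follows from (\ref{mix}) and (\ref{tv}).
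\end{proof}

We can now determine the minimax rates.

\begin{thm}\label{minimax}
Let Assumption 2.1 hold, and suppose one of the following.
\begin{description}
\item[$(a)$] $I_n=\Id$.
\item[$(b)$] $p\ge n^3$. For a fixed $K_0$, the matrix $I_n$ is the covariance matrix of a random vector with entries bounded by $K_0$, and the rows of $I_n$ and $I_n^{-1}$ have $l_1$-norm at most $K_0$. The constant $K$ is large enough in terms of $K_0$.
\end{description}
Then, for large $n$ and all $q\in[1,\infty]$,
\[
c\rho_q\le R_q(I_n,\epsilon)\le C\rho_q,\qquad c\rho_*\le R_*(I_n,\epsilon)\le C\rho_* .
\]
The lower bounds hold even for estimators that are told $\alpha_0$ and the rule generating the covariates.
\end{thm}
\begin{proof}
The upper bounds are Theorem \ref{upper}. For the lower bounds, consider first (a) and take $\sigma=1/40$. Suppose that $\bar\Sigma(\theta)$ is $\sigma$-close and that the conclusion of Lemma \ref{hessian} holds. Then, for large $n$, $\|J_n(\beta_0)-\Id\|_\infty\le\epsilon$ and
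\begin{equation}\label{rip}
|h^T\{J_n(\beta_0)-\Id\}h|\le\|h\|_2^2/6\qquad\text{for all $h$ satisfying (\ref{cone})}.
\end{equation}
So (\ref{good}) holds.

{\it The terms without $\epsilon$.} Use $m$ steps with $\nu_k$ uniform on $\{-1,1\}^p$. Let $\theta$ be $s$-sparse with $\|\theta\|_\infty\le a$. Then (\ref{moment}) holds and $\bar\Sigma(\theta)=\mathrm{diag}(1-\tanh^2\theta_j)$, so $P_\theta$ is in the class for large $n$. Write $y_i:=e^{\theta^Tx_{ik}}$. Step $k$ contributes
\begin{align*}
E\frac{\sum_i(y_i\log y_i-y_i+1)}{\sum_iy_i}
&\le E\Big[\frac1{n_k}\sum_i(y_i-1)^2\cdot\frac1{n_k}\sum_iy_i^{-1}\Big]\\
&\le\{E(y_i-1)^4\,Ey_i^{-2}\}^{1/2}\le C\|\theta\|_2^2
\end{align*}
to the Kullback--Leibler divergence of $P_\theta$ from $P_0$. Comparing $0$ with $(cn^{-1/2},0,\ldots,0)$ by Pinsker's inequality gives $R_*\ge cn^{-1/2}$.

At most $2^sL^{s/2}$ words differ from a given word in fewer than $s/2$ blocks. A greedy choice thus gives at least $L^{s/4}$ words at mutual $l_q$ distance at least $s^{1/q}$. Fano's inequality for the parameters $\theta=cav$, with $c$ small, yields $R_q\ge cS^{1/q}r_n$. This is the claim for $R_q$ if $q\le2$ or $S\epsilon\le1$.

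{\it The terms with $\epsilon$.} Choose a constant $\Lambda_0\ge1$ such that $\kappa_n\le\eta$ in Proposition \ref{core} whenever $\Lambda\ge\Lambda_0$ and $n$ is large, with room for the $O(1/n)$ term of Lemma \ref{hessian}. Then $P_0$ and all $P_\theta$ with $\theta\in\Theta$ are in the class. By Proposition \ref{core}(ii), every test of $0$ against $\Theta$ has an error probability of at least $(1-\eta)/2>1/4$. Recalling that $\beta_0=\theta/2$, we obtain
\[
R_*\ge\Delta/4\ge cS\bar\epsilon\,r_n,\qquad R_q\ge d^{1/q}\Delta/4 .
\]
If $S\epsilon>1$, then $\Lambda=\sqrt{\log p}\ge\Lambda_0$ for large $n$, and $d\ge S/\{3(S\bar\epsilon)^2\}$. So $R_q\ge c\rho_q$ for $q\ge2$. If $\Lambda<\Lambda_0$, then $S\epsilon\sqrt{\log p}<\Lambda_0$ for large $n$, and $\rho_*\le(1+\Lambda_0)n^{-1/2}$. This completes case (a).

{\it Case $(b)$.} Each row of $I_n$ has at most $K_0n$ entries larger than $1/n$ in absolute value. A greedy choice gives an index set $B\ni1$, with $|B|\ge p/(K_0n+1)\ge\sqrt p$, on which all off-diagonal entries of $I_n$ are at most $1/n$ in absolute value. Assumption 2.1 holds in dimension $|B|$ with $\xi=3/2$, and $\log|B|\ge(\log p)/2$. We run the two designs above on the coordinates in $B$, and extend them as follows.

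Let $G$ be the diagonal part of $(I_n)_{BB}$. Its diagonal entries lie in $[1/K_0,K_0]$. Let $\Pi$ be the $p\times|B|$ matrix whose rows in $B$ form the identity and whose other rows form $(I_n)_{B^cB}G^{-1}$. Its absolute row and column sums are bounded. Take a bounded vector $\chi$ with covariance $I_n$, and put $y:=\chi-\Pi\chi_B$. Then $y$ is bounded and $y_B=0$. The non-zero rows of $\Cov(y,\chi_B)$ are rows of $\Pi\{G-(I_n)_{BB}\}$, so their entries are $O(1/n)$. Hence
\[
\|\Cov(y)+\Pi G\Pi^T-I_n\|_\infty=O(1/n).
\]
Replace every $x_{ik}$ by $\Pi G^{1/2}x_{ik}$, adding an independent copy of $y$ when $k\le m$. Replace $\theta$ by $G^{-1/2}\theta$, extended by zero outside $B$. The linear predictors, the sparsity and the distances between the laws are unchanged, and the distances between parameters change by bounded factors. A $\sigma$-close matrix $\bar\Sigma(\theta)$ becomes
\[
I_n+\Pi G^{1/2}(\Xi+\Xi')G^{1/2}\Pi^T,
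\]
up to entries of order $1/n$. Conjugation by $\Pi G^{1/2}$ increases $\|\cdot\|_\infty$ and $\|\cdot\|_{op}$ by at most a constant factor, and the eigenvalues of $I_n$ are at least $1/K_0$. So Lemma \ref{hessian} gives (\ref{good}) when $\sigma$ is small and $K$ is large in terms of $K_0$. The arguments of case (a) now apply.
\end{proof}

By (\ref{rip}), the Hessians used in case (a) have restricted isometry constant $\delta_{4S}\le1/6$. Hence those lower bounds remain valid if the UUP condition $\delta_{2S}+\theta_{S,2S}<1$ of Cand\`es and Tao (2007) is added to (\ref{good}).

Since $\sqrt n\rho_*=1+\min(S\epsilon,\sqrt S)\sqrt{\log p}$ and $p\to\infty$, we also obtain the exact threshold for root-$n$ estimation.

\begin{cor}
Under the assumptions of Theorem \ref{minimax}, $R_*(I_n,\epsilon)=O(n^{-1/2})$ if and only if $S\epsilon\sqrt{\log p}=O(1)$.
\end{cor}

For example, take $S=2$, $p=n^2$ and $\epsilon=(\log n)^{-1/4}$. Then $\Lambda\to\infty$, so the models of Proposition \ref{core} satisfy $\|J_n(\beta_0)-\Id\|_\infty\to^p0$ uniformly. Yet no estimator of $\beta_{01}$ is uniformly root-$n$ consistent over them.

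\subsection{Feedback through a single covariate}
Stepwise designs update all covariates, which lets us control every entry of the Hessian. The last theorem shows that the rate $\sqrt Sr_n$ for one coefficient already arises when only one covariate is updated. This covariate is a running risk score. The data cannot tell whether the score merely predicts failures or causes them. The identity behind this is the innovation theorem (Aalen (1978)), and the ambiguity resembles that between true and apparent contagion in Feller (1943). What we add is that it can coexist with a well-conditioned Hessian, which is entrywise convergent if $S\to\infty$.

\begin{thm}\label{one}
Assume $(i)$ and $(ii)$ of Assumption 2.1, and let $Sr_n\to0$. Let $\alpha_0\equiv1$ and $\tau=\log2$, with no censoring before $\tau$. Let $Z_i(t)=(D_i(t),W_i)$, where the $W_i$ are independent, uniform on $\{-1,1\}^{p-1}$ and constant in time. Then there are a predictable rule $D_i(t)$ with $|D_i(t)|\le\sqrt S$, a number $\Delta_0\ge c\sqrt Sr_n$, and a prior on $S$-sparse vectors with first component $0$, such that the following hold.
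\begin{description}
\item[$(i)$] The data have exactly the same law when $\beta_0$ is drawn from the prior as when $\beta_0=(\Delta_0,0,\ldots,0)$.
\item[$(ii)$] In both cases, $\|\beta_0\|_Z\to0$, $P\{RE(S;J_n(\beta_0))\ge1/3\}\to1$, and
\[
\|J_n(\beta_0)-\Id/2\|_\infty\le S^{-1/2}+o_p(1).
\]
\end{description}
In particular, in one of the two cases, any estimator of $\beta_{01}$ errs by at least $\Delta_0/2$ with probability at least $1/2$.
\end{thm}
\begin{proof}
Keep $s$, $a$ and $\W$ from Section 4.2, and index $W_i$ by $2,\ldots,p$. Note that $sa\to0$. For $v\in\W$, consider independent subjects with hazards $\lambda_i(v):=e^{av^TW_i}$. Let $\ell_t(v)$ be their likelihood ratio up to time $t$ against unit hazards. For a code $v_1,\ldots,v_M$, put $\Delta_0:=a\sqrt{s/2}$ and
\[
\ell_t^*:=\frac1M\sum_\mu\ell_t(v_\mu),\qquad
\hat\lambda_i(t):=\frac{\sum_\mu\ell_{t-}(v_\mu)\lambda_i(v_\mu)}{\sum_\mu\ell_{t-}(v_\mu)},\qquad
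D_i(t):=\frac{\log\hat\lambda_i(t)}{\Delta_0}.
\]
Then $|D_i|\le sa/\Delta_0\le\sqrt S$. The prior is the law of $aV$, with $V$ uniform on the code. We have
\[
d\ell_t^*=\ell_{t-}^*\sum_i\{\hat\lambda_i(t)-1\}\{dN_i(t)-Y_i(t)dt\}.
\]
So $\ell^*$ is also the likelihood ratio of the model with hazards $\hat\lambda_i=e^{\Delta_0D_i}$. This proves (i) for every code. Below, $E$ refers to the joint law of $V$ and the data.

{\it Choice of the code.} Put $t_*:=\log(4/3)$ and $\Psi(x,y):=x\log(x/y)-x+y$. All hazards are $1+o(1)$, so $\Psi(x,y)$ is comparable to $\{\log(x/y)\}^2$ on their range. The variable $\log\ell_{t_*}(V)$ has mean
\[
H_*:=E\sum_i\int_0^{t_*}Y_i\Psi(\lambda_i(V),1)dt\asymp nsa^2\asymp s\log p,
\]
and its law does not depend on the code. Its variance is $O(H_*)$, because given $V$ it is a sum of independent terms bounded by $C|aV^TW_i|$.

Draw $M:=\lceil e^{H_*}\rceil$ words independently and uniformly. Let $\bar\ell$ be the average of $\ell_{t_*}(v)$ over $\W$. By Jensen's inequality applied to the words other than $V$, we have on average over the code
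\[
E\log\ell_{t_*}^*\le E\log\{\ell_{t_*}(V)/M+\bar\ell\}\le\log2+C\sqrt{H_*}+\log(1+E\bar\ell).
\]
Here $E\bar\ell$ is the average over $v,v'\in\W$ of the mean of $\ell_{t_*}(v)\ell_{t_*}(v')$ under unit hazards. With $\lambda=\lambda_1(v)$ and $\lambda'=\lambda_1(v')$, this mean is the $n$-th power of
\[
1+E\Big[(\lambda-1)(\lambda'-1)\int_0^{t_*}e^{-(\lambda+\lambda'-1)t}dt\Big]\le1+a^2v^Tv'+C(sa^2)^{3/2}.
\]
Since $e^{na^2}\le L$, it follows that $\log E\bar\ell\le s+Cn(sa^2)^{3/2}=o(H_*)$. We may thus fix a code with $E\log\ell_{t_*}^*=o(H_*)$.

{\it Behaviour of the score.} For this code,
\[
E\sum_i\int_0^{t_*}Y_i\Psi(\hat\lambda_i,1)dt=E\log\ell_{t_*}^*=o(H_*).
\]
Next, the function
\[
t\mapsto E\log\frac{\ell_t(V)}{\ell_t^*}=E\sum_i\int_0^tY_i\Psi(\lambda_i(V),\hat\lambda_i)du
\]
equals $H_*-o(H_*)$ at $t_*$ and never exceeds $\log M\le H_*+1$. Its increment over $[t_*,\tau]$ is therefore $o(H_*)$. Put $D_i^*(t):=1_{\{t>t_*\}}\sqrt{2/s}\,V^TW_i$. Since $H_*\asymp n\Delta_0^2$, the two estimates give
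\[
E\frac1n\sum_i\int_0^\tau Y_i(D_i-D_i^*)^2dt\to0 .
\]
Given $V$, the intensity of $\bar N$ is at most $e^{sa}\sum_iY_i$. Hence
\begin{equation}\label{dose}
\frac1n\int_0^\tau\frac{\sum_iY_i(D_i-D_i^*)^2}{\sum_iY_i}d\bar N=o_p(1).
\end{equation}

{\it The Hessian.} Given $V$, the pairs $(W_i,N_i)$ are i.i.d. Flipping one entry of $W_i$ changes the survival probability by $O(a)$. So $E[Y_i(t)W_i^j\mid V]$ and $E[Y_i(t)W_i^jW_i^l\mid V]$, for $j\ne l$, are $O(r_n)$. Their empirical versions are differences of two empirical sub-survival functions. By the Dvoretzky--Kiefer--Wolfowitz inequality and a union bound, the covariance matrix of the $W_i$ at risk is thus entrywise $\Id+O_p(r_n)$, uniformly in $t\le\tau$. Also, $\bar N(t_*)/n\to^p1/4$ and $\bar N(\tau)/n\to^p1/2$.

Let $h=(h_1,h')$ be a unit vector satisfying (\ref{cone}). By (\ref{dose}), replacing $D_i$ by $D_i^*$ changes $\{h^TJ_n(0)h\}^{1/2}$ by $o_p(1)$. The vectors $h'$ and $h'+h_1\sqrt{2/s}\,V$ have squared $l_1$-norm $O(S)$, and $Sr_n\to0$. So, uniformly in $h$,
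\[
h^TJ_n(0)h=\tfrac14\|h'\|_2^2+\tfrac14\big\|h'+h_1\sqrt{2/s}\,V\big\|_2^2+o_p(1)=\frac12+\frac{h_1V^Th'}{\sqrt{2s}}+o_p(1).
\]
In both cases of (i), $\|\beta_0\|_Z\le sa\to0$, so Lemma \ref{taylor} gives the same expansion for $J_n(\beta_0)$. The right-hand side is at least $1/2-1/\sqrt8+o_p(1)$, and $1/2-1/\sqrt8>1/9$. Finally, polarization with two-sparse vectors gives
\[
\|J_n(\beta_0)-\Id/2\|_\infty\le(8s)^{-1/2}+o_p(1)\le S^{-1/2}+o_p(1).
\]
This proves (ii).
\end{proof}

\end{document}
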